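# Learning to Locate: Repeated Linear Programs in Logarithmic Time and Convex Hulls in Near-Linear Time

Claude

*Autonomous unpublished manuscript*

## Abstract

Many applications solve a linear program again and again, with fixed constraints and a changing objective. Alabi et al. (2019) speed up such a sequence by learning which constraints can be pruned. Their algorithm makes occasional mistakes, and it still solves the pruned program on every round.

We remove both costs in every fixed dimension. For $L$-bit data, our deterministic algorithm never errs and spends $O(L)$ operations per round, plus a total learning cost of $K\cdot\mathrm{poly}(L)$ solver calls and operations. Here $K$ is at most the number of optimal bases that the sequence needs. We then show that the entire feasible region can be learned in time nearly linear in its combinatorial size.

This yields a nearly optimal output-sensitive convex hull algorithm in every fixed dimension. For $m$ points in general position with polylogarithmic bit length, a hull with $f$ facets is computed in $(m+f)\,\mathrm{polylog}\,m$ time. To our knowledge, such a bound was previously known only up to dimension five. We also obtain exact nearest-neighbor search with $O(L)$ query time and space nearly linear in the size of the Delaunay triangulation.

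## 1 Introduction

Picture a plant that recomputes its most profitable blend whenever prices move. It has a few ingredients, a long list of constraints, and a new objective every minute. After a while, the solver mostly rediscovers blends that it has found before. We would like the cost of a round to fall toward the cost of looking up an old answer.

Alabi, Kalai, Ligett, Musco, Tzamos and Vitercik (2019) approach this goal by pruning. Suppose there are $m$ constraints and $T$ rounds, and let $S^*$ be the set of constraints that are ever tight at an optimum. In expectation, their algorithm makes at most $|S^*|\sqrt T$ mistakes and solves programs with $|S^*|+O(m/\sqrt T)$ constraints on average.

A lookup could be far cheaper. Each optimal basis certifies its solution for a whole cone of objectives, so it suffices to find a stored cone containing the new objective. This is a point location problem. Beyond the first few dimensions, however, general point location methods need either polynomial query time or polynomially more space than the cones themselves.

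We show that the cones of a linear program do not suffer from this tradeoff. Fix the dimension $d$, let the data be $L$-bit integers, and let $\tilde O$ hide factors of $L^{O(d)}$. Let $F$ be the number of flags of the feasible polytope. For a nondegenerate program, $F$ is $d!$ times the number of vertices. All of the following algorithms are deterministic and exact.

1. **Learning from the sequence.** If $K$ bases suffice to certify the optima of all $T$ objectives, then the sequence can be solved in $O(TL)+\tilde O(K)$ time with $\tilde O(K)$ memory and $\tilde O(K)$ calls to any solver (Theorem 1). The sequence may be adversarial.
2. **Learning the whole polytope.** After $\tilde O(m+F)$ preprocessing time, every objective is solved in $O(L)$ time (Theorem 2 and Corollary 3).
3. **Convex hulls.** All faces of a polytope given by $m$ points or $m$ inequalities can be listed in $\tilde O(m+F)$ time (Theorem 3).

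For inputs of polylogarithmic bit length in general position, the third result settles the output-sensitive convex hull problem up to polylogarithmic factors. When $d\ge6$ and the hull has $\Theta(m)$ facets, the best earlier bound we know of is about $m^{2-2/\lceil d/2\rceil}$.

Two ideas drive the proofs. First, we call two objectives close if every feasible solution is about equally suboptimal for both, in a multiplicative sense. In this metric, the cone of a basis is covered by $\mathrm{poly}(L)$ small balls, however thin it is. Second, we build such a cover without knowing the faces. We refine a slightly oversized cover, and then repeatedly delete any point that is neither near an input point nor nearly the midpoint of two well-separated neighbors. A maximum principle shows that this local rule recovers the global convex hull.

The hidden factors are exponential in $d$, so our results do not improve on pruning in high dimension. They also depend on $L$. The convex hull problem for arbitrary real coordinates remains open.

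### 1.1 Related work

**Repeated optimization.** Besides pruning, recent approaches include compiling a fixed feasible set into a decision tree (Guyard et al., 2026) and learning which directions of the objective affect the decision (Ye, Amin and Ozdaglar, 2026). Self-improving algorithms (Ailon et al., 2011) adapt to an input distribution, whereas we assume none. In fixed dimension, the classical structures for linear programming queries use about $m^{\lfloor d/2\rfloor}$ space for polylogarithmic query time. With near-linear space, their query time is about $m^{1-1/\lfloor d/2\rfloor}$ (Matoušek, 1993).

**Convex hulls.** The worst case is settled (Chazelle, 1993), but the output-sensitive question is long-standing and is listed in The Open Problems Project. For $f$ facets, gift wrapping takes $O(mf)$ time and shelling takes $O(m^2+f\log m)$ (Seidel, 1986). Faster general bounds are due to Chan (1996) and to Chan, Snoeyink and Yap (1997). Near-linear bounds are known in dimension two (Kirkpatrick and Seidel, 1986), three (Clarkson and Shor, 1989), four (Chan, Snoeyink and Yap, 1997) and five (Amato and Ramos, 1996). All of these allow real coordinates. Miller and Sheehy (2014) obtain a near-linear bound in every fixed dimension for the special case of Voronoi diagrams, with a logarithmic dependence on the spread.

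**Techniques.** The closest methods come from *approximate* polytope membership. Arya, da Fonseca and Mount (2017a, 2017b) descend through a hierarchy of Macbeath regions, which they construct level by level. Abdelkader and Mount (2018) interpret the hierarchy as a sequence of nets in the Hilbert metric. Our data structure follows this design. Their size and construction bounds are polynomial in the inverse accuracy, while exact answers require exponentially small error.

The connection between flags and the size of such covers is known asymptotically in convex geometry (Schütt, 1991; Vernicos and Walsh, 2021), and Lemma 2 is an elementary quantitative form of it. We also use Thompson's metric, the universal barrier (Nesterov and Nemirovskii, 1994), and barycentric spanners (Awerbuch and Kleinberg, 2008). Our deletion rule is related in spirit to local characterizations of convex envelopes (Oberman, 2007).

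## 2 Model

The dimension $d$ is fixed, and constants may depend on it. We count arithmetic operations on $O(L)$-bit numbers. Operations on $\mathrm{poly}(L)$-bit numbers are absorbed in $\tilde O$. The symbol $\|\cdot\|$ denotes the maximum norm.

**Definition 1 (Repeated linear optimization).** A polytope $P\subset\mathbb R^d$ is fixed. On round $i\in[T]$, the algorithm receives a nonzero objective $x_i\in\mathbb Z^d$ with $L$-bit entries. It must return a vertex of $P$ maximizing $\langle x_i,\cdot\rangle$. A *solver* does this for any one objective with $O(L)$ bits.

**Assumption 1.** The polytope $P$ is full-dimensional, and its vertices are rational with $O(L)$ bits.

We first normalize $P$. Take a vertex $v_0$. For $k=1,\dots,d$, choose $u_k\ne0$ orthogonal to $v_1-v_0,\dots,v_{k-1}-v_0$, and find a vertex $v_k$ maximizing $|\langle u_k,v_k-v_0\rangle|$. In the coordinates
$$\langle u_k,y-v_0\rangle/\langle u_k,v_k-v_0\rangle,\qquad k=1,\dots,d,$$
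the polytope lies in $[-1,1]^d$ and contains the simplex on $v_0,\dots,v_d$, whose volume is $1/d!$. Move the origin to the centroid of that simplex. Now $P$ contains a ball of constant radius about the origin. This takes $O(1)$ solver calls and keeps all bit lengths $O(L)$.

In the new coordinates, define
$$h(x)=\max_{y\in P}\langle x,y\rangle,\qquad Q=\{x:h(x)\le1\},\qquad \hat x=x/h(x).$$
Thus $Q$ is the polar of $P$, and $\hat x$ lies on its boundary. For a constant $c$, which we take to be a power of two,
$$\|x\|/c\le h(x)\le c\|x\|.$$

**Definition 2 (Size parameters).** A *simplex* is the convex hull of at most $d+1$ points. Let $K$ be the smallest number of simplices contained in $Q$ that together contain $\hat x_1,\dots,\hat x_T$. Let $F$ be the number of *flags* of $P$, that is, chains of faces of dimensions $0,\dots,d-1$.

By polarity, $Q$ also has $F$ flags. Its barycentric subdivision has $F$ simplices, so $K\le F$. Conversely, a polytope triangulated by $t$ simplices has at most $(d+1)!\,t$ flags. Indeed, each of its flags is spanned by a chain of faces of the triangulation, which can be chosen one dimension at a time.

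We will apply the model in three settings.

**Linear programming.** Let $P=\{y:Ay\le b\}$ have $m$ constraints. A solver takes $O(m)$ operations (Megiddo, 1984). After normalizing and scaling the rows, the constraints are $\langle a_k,y\rangle\le1$, and $Q=\mathrm{conv}(a_1,\dots,a_m)$. If $S$ is an optimal basis for $x$, duality gives $\hat x\in\mathrm{conv}(a_k:k\in S)$. Hence $K$ is at most the size of any family containing an optimal basis for every round.

**Convex hulls.** Given points $a_1,\dots,a_m$, we work in their affine hull and normalize their convex hull as above. We call that hull $Q$ and its polar $P$.

**Parametric problems.** Suppose each edge of a graph has $d$ integer features, and its weight is a linear combination of them that changes between rounds. For matchings, or for paths in an acyclic graph, $P$ is the convex hull of the solutions' total feature vectors. The usual combinatorial algorithm is a solver, and $P$ need not be written down.

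## 3 The algorithm

The algorithm examines an objective at accuracies $\eta_j=2^{-j}$ for $j=0,\dots,R$, where $R\ge2$. For $y\in P$, define the *slack*
$$s_j(p,y)=1+\eta_j-\langle p,y\rangle .$$
The *margin* of $p$ is its smallest slack, $1+\eta_j-h(p)$. On the set $\Omega_j$ of points with positive margin, define a metric and local norms by
$$D_j(p,q)=\max_{y\in P}\left|\ln\frac{s_j(p,y)}{s_j(q,y)}\right|,\qquad \|u\|_{j,p}=\max_{y\in P}\frac{|\langle u,y\rangle|}{s_j(p,y)}.$$
Let $Q_j=(1+\eta_j/2)Q$. The slacks of its points lie in $[\eta_j/2,M]$, where $M=2+2c^2$.

The proofs of Lemmas 1, 3 and 4 are in Appendix A.

**Lemma 1.** Let $p\in\Omega_j$.

(a) $\|u\|_{j,p}\le1$ if and only if both $h(p\pm u)\le1+\eta_j$.

(b) If $\|q-p\|_{j,p}\le1/2$, then $q\in\Omega_j$ and $D_j(p,q)\le2\|q-p\|_{j,p}$. If $D_j(p,q)\le1$, then $\|q-p\|_{j,p}\le2D_j(p,q)$. The local norms at $p$ and $q$ agree up to a factor $e^{D_j(p,q)}$, and so do the margins.

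(c) $D_j\le D_{j+1}$ on $\Omega_{j+1}$. On $Q_{j+1}$, we have $D_{j+1}\le3D_j$ and $\|\cdot\|_{j,p}\le\|\cdot\|_{j+1,p}\le3\|\cdot\|_{j,p}$.

(d) For $0<\beta\le t\le1$, a $D_j$-ball of radius $t$ contains $O(t/\beta)^d$ points at pairwise distance at least $\beta$.

The next lemma is the source of output sensitivity. Its bound does not depend on the shape of the simplex or on the number of faces of $Q$.

**Lemma 2.** For $0<\beta\le1$, any simplex in $Q_j$ can be partitioned into $O\big((j+\log(2/\beta))/\beta\big)^{d+1}$ sets of $D_j$-diameter at most $\beta$.

*Proof.* Write each point as a convex combination $\sum_k\lambda_kp_k$ of the vertices, and put $\lambda_*=\beta\eta_j/(8(d+1)M)$. For each $k$, record either that $\lambda_k<\lambda_*$ or the integer part of $\log_{1+\beta/4}(\lambda_k/\lambda_*)$. The number of possible records is as claimed. Slacks are affine and positive on the simplex, so two points $p,q$ with the same record satisfy
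$$|s_j(p,y)-s_j(q,y)|\le\tfrac\beta4s_j(p,y)+(d+1)\lambda_*M\le\tfrac\beta2s_j(p,y).$$
Lemma 1(b) gives $D_j(p,q)\le\beta$. ∎

We store local norms approximately. Fix a power of two $C\ge\max(16d,2c^2M)$. A *frame* for a point $z$ at level $j$ is a matrix $E_z$ satisfying
$$\|v\|/C\le\|E_zv\|_{j,z}\le\|v\|\quad\text{for all }v.$$
At level 0, the matrix $I/(2c)$ is a frame for every point of $Q_0$. Define the box $B_z(t)=z+E_z[-t,t]^d$. For $t\le1/2$, Lemma 1(b) gives
$$\{p:D_j(p,z)\le t/(2C)\}\subseteq B_z(t)\subseteq\{p:D_j(p,z)\le2t\}.\tag{1}$$

Let $\delta$ be the largest power of two at most $\delta_0/R$. The constant $\delta_0>0$ is chosen last, sufficiently small in terms of all other constants.

**Definition 3 (Atlas).** An *atlas* consists of finite sets of *nodes* $Z_j\subseteq Q_j$, each node stored with a frame, such that:

- distinct nodes of $Z_j$ have $D_j$-distance greater than $\delta/(8C)$;
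- for $j\ge1$, each node of $Z_j$ has a *parent* in $Z_{j-1}$ at $D_{j-1}$-distance at most $64C\delta$.

A *norm test* for $(j,p)$ accepts every $u$ with $\|u\|_{j,p}\le1/2$ and rejects every $u$ with $\|u\|_{j,p}>1$. By Lemma 1(a), two solver calls implement one.

**Lemma 3.** An atlas supports each of the following in $R^{O(d)}$ operations.

(a) *Search.* Given any $p$, a level $j$ and $t\le1/(16C)$, list all $z\in Z_j$ with $p\in B_z(t)$.

(b) *Insert.* Given $p\in Q_j$ and, if $j\ge1$, an admissible parent, return a node of $Z_j$ within $D_j$-distance $\delta/2$ of $p$. The node either exists already or is $p$ itself, newly added. This also uses $O(1)$ norm tests.

In this section, every node $z$ has $h(z)=1$ and stores a vertex $y_z$ that is optimal for it. We want to follow $\hat x$ down the atlas, but computing $\hat x$ would mean solving the program. The next lemma lets us use $x/\langle x,y_z\rangle$ in its place.

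**Lemma 4.** Let $h(z)=1$, and let $y_z$ be optimal for $z$.

(a) If $D_j(\hat x,z)\le\delta$, then $\langle x,y_z\rangle>0$ and $\|x/\langle x,y_z\rangle-z\|_{j,z}\le8\delta$.

(b) If $p$ and $q$ are within $1/10$ of $z$ in $\|\cdot\|_{j,z}$, then $\|\hat p-\hat q\|_{j,z}\le4\|p-q\|_{j,z}$.

For each node $z$, divide $B_z(8C\delta)$ into $O(1)$ *cells* of side $\delta/128$ in frame coordinates. Also divide the surface of $[-1,1]^d$ into $R^{O(d)}$ *root cells*, such that $D_0(\hat p,\hat q)\le\delta/2$ whenever $p$ and $q$ share a root cell. This is possible because $x\mapsto\hat x$ is $O(1)$-Lipschitz on that surface. Each cell has a fixed representative point with $O(R)$ bits and a pointer, initially empty.

> **Algorithm 1.** On receiving an objective $x$:
>
> 1. Take the root cell containing $x/\|x\|$ as the current cell.
> 2. For $j=0,\dots,R$:
>    - If the current cell's pointer is empty, call the solver on its representative $p$. Insert $\hat p$ at level $j$, using the previous node as parent if $j\ge1$. Set the pointer to the returned node. If that node is new, store the solver's vertex with it.
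>    - Follow the pointer to a node $z$. If $j<R$, take the cell of $z$ containing $x/\langle x,y_z\rangle$ as the current cell.
> 3. Output $y_z$.

**Theorem 1.** For a suitable $R=\Theta(L)$, Algorithm 1 returns an optimal vertex on every round of every sequence. It uses $\tilde O(K)$ solver calls, $\tilde O(K)$ memory, and $O(TL)+\tilde O(K)$ additional time.

*Proof.* First, the parents are admissible. If $p$ represents a cell of $z\in Z_j$, then Lemma 4(b) gives $\|\hat p-z\|_{j,z}\le32C\delta$, and hence $D_j(\hat p,z)\le64C\delta$.

We claim that the representative $p$ used to enter level $j$ satisfies $D_j(\hat p,\hat x)\le\delta/2$. The node reached is then within $\delta$ of $\hat x$, whenever its pointer was set.

The claim holds for $j=0$ by the choice of root cells. Suppose it holds for $j$, and let $z$ be the node reached. By Lemma 4(a), $x/\langle x,y_z\rangle$ is a positive multiple of $x$ lying in $B_z(8C\delta)$, so its cell exists. If $p$ represents that cell, Lemma 4(b) gives $\|\hat p-\hat x\|_{j,z}\le\delta/32$. Lemma 1(b) now gives $D_j(\hat p,\hat x)\le\delta/8$, and Lemma 1(c) gives $D_{j+1}(\hat p,\hat x)\le\delta/2$. This proves the claim.

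At the last node, $s_R(z,y_z)=\eta_R$. Therefore $s_R(\hat x,y_z)\le e^\delta\eta_R$, which implies
$$\langle x,y_z\rangle\ge(1-2\delta\eta_R)\,h(x).\tag{2}$$
Distinct objective values of vertices differ by at least $2^{-O(L)}$, and $h(x)\le2^{O(L)}$. So $y_z$ is optimal once $R$ is a large enough multiple of $L$.

Every node of level $j$ is within $\delta/2$ of some $\hat x_i$. By Lemma 2, the points $\hat x_i$ lie in $KR^{O(d)}$ sets of diameter at most $\delta$. By Lemma 1(d), each set accounts for $O(1)$ nodes. There are thus $KR^{O(d)}$ nodes and cells over all levels.

Each pointer is filled once, using $O(1)$ solver calls and $R^{O(d)}$ operations. All other work is $O(1)$ per level per round. Nodes have $O(L)$ bits because representatives do. Frames have $O(L)$ bits because they gain $O(1)$ bits per level (Appendix A). ∎

We can also fill every pointer in advance, level by level. All nodes lie in $Q$, which is a union of $F$ simplices, so the same count gives the following.

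**Corollary 1.** With $\tilde O(F)$ solver calls and $\tilde O(F)$ additional time, one can build a structure of size $\tilde O(F)$ that solves every $L$-bit objective in $O(L)$ time.

## 4 Learning the whole polytope in near-linear time

With a linear-time solver, Corollary 1 costs $\tilde O(mF)$. We now replace this product by a sum. To do so, we build a second atlas, whose nodes cover all of $Q=\mathrm{conv}(a_1,\dots,a_m)$.

**Theorem 2.** Given $a_1,\dots,a_m$ and $R\ge2$, one can construct in $(m+F)R^{O(d)}$ arithmetic operations a test that accepts every point of $Q$ and rejects every point outside $(1+2^{-R})Q$. Each use of the test takes $R^{O(d)}$ operations. The algorithm need not know $F$.

Every completed level will satisfy two conditions.

- **Coverage.** Every point of $Q$ is within $D_j$-distance $\delta$ of $Z_j$.
- **Accuracy.** Every $z\in Z_j$ has $h(z)\le1+\eta_j/100$.

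Say that level $j$ *accepts* $p$ if $p\in B_z(2C\delta)$ for some $z\in Z_j$. One search decides this. By coverage and (1), every point of $Q$ is accepted. By accuracy and Lemma 1(b), every accepted point has margin at least $0.99e^{-4C\delta}\eta_j$, so
$$h(p)\le1+\eta_j/50.\tag{3}$$

Refining the nodes preserves coverage. The difficulty is to restore accuracy when $\eta_j$ is halved, because the boundary of $Q$ near a node may be determined by distant input points.

Set $\rho=1/(64C^2)$ and $r=\rho/(8Cd)$. A node $z$ is *anchored* if some $a_k$ lies in $B_z(\rho)$. Two nodes $z^+,z^-$ on the same level *support* $z$ if
$$z^+,z^-\in B_z(\rho),\qquad z^+\notin B_z(r/2),\qquad \tfrac12(z^++z^-)\in B_z(5C\delta).$$

> **Algorithm 2.** To build level $j$ from level $j-1$:
>
> 1. *Refine.* For every $z\in Z_{j-1}$ and every $v\in(\delta/64)\mathbb Z^d$ with $\|v\|\le2C\delta$, insert $p=z+E_zv$ at level $j$ with parent $z$. As the norm test, accept $u$ when level $j-1$ accepts both points $(p\pm u)/(1+3\eta_j/4)$.
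> 2. *Prune.* While some node of $Z_j$ is neither anchored nor supported by remaining nodes, delete it.

In the next four lemmas, level $j-1$ satisfies coverage and accuracy. We omit the subscript $j$.

**Lemma 5.** The insertions in step 1 are valid, and coverage holds after that step.

*Proof.* Each $p$ is accepted by level $j-1$, so (3) gives $h(p)\le1+\eta/25$. In particular, $p\in Q_j$. By (1), it is within $D_{j-1}$-distance $4C\delta$ of its parent.

Next we check the norm test. If $\|u\|_p\le1/2$, then $p\pm u$ have at least half the margin of $p$. So $h(p\pm u)\le1+0.52\eta$, and both scaled points lie in $Q$. Conversely, if the test accepts, then
$$h(p\pm u)\le(1+3\eta/4)(1+\eta/25)\le1+\eta,$$
and so $\|u\|_p\le1$.

Finally, let $q\in Q$, and take $z\in Z_{j-1}$ within $\delta$ of it. Then $q\in B_z(2C\delta)$, so some generated $p$ has $\|p-q\|_{j-1,z}\le\delta/64$. Lemma 1 gives $D_{j-1}(p,q)\le\delta/16$ and $D(p,q)\le\delta/2$. Inserting $p$ therefore returns a node within $\delta$ of $q$. ∎

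**Lemma 6.** Step 2 deletes no node within distance $\delta$ of $Q$. Hence it preserves coverage.

*Proof.* Let $G$ be the set of these nodes. It suffices to show that each $z\in G$ is anchored or is supported by two nodes of $G$. Then no node of $G$ can be the first of them to be deleted.

Choose $q\in Q$ with $D(z,q)\le\delta$. Write $q=\sum_{k=0}^d\lambda_kb_k$ as a convex combination of input points, with $\lambda_0$ largest. Put $u_k=\lambda_k(b_k-b_0)$ for $k\ge1$. Then
$$q\pm u_k\in Q,\qquad q-b_0=\sum_{k=1}^du_k.$$

Suppose every $\|u_k\|_q<r$. Then $D(z,b_0)\le\delta+2dr\le\rho/(2C)$, so $z$ is anchored by (1).

Otherwise, shorten some $u_k$ to a vector $u$ with $\|u\|_q=r$ and $q\pm u\in Q$. By Lemma 5, there are nodes $z^\pm\in G$ within $\delta$ of $q\pm u$. They satisfy $D(z,z^\pm)\le2r+2\delta\le\rho/(2C)$, so they lie in $B_z(\rho)$. Lemma 1(b) gives $\|z^\pm-(q\pm u)\|_z\le3\delta$ and $\|q-z\|_z\le2\delta$. Consequently,
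$$\|\tfrac12(z^++z^-)-z\|_z\le5\delta,\qquad \|z^+-z\|_z\ge e^{-\delta}r-5\delta>r/2.$$
By the definition of a frame, $z^+$ and $z^-$ support $z$. ∎

Since midpoints are only approximate, nodes well outside $Q$ might conceivably support one another. We rule this out with a function whose curvature outweighs the rounding error. The proof of the following lemma is in Appendix B.

**Lemma 7.** There are a constant $\kappa>0$ and a smooth function $\Phi$ on $\Omega$ such that
$$|\Phi(p)-\Phi(q)|\le d\,D(p,q),\qquad u^\top\nabla^2\Phi(p)\,u\ge\kappa\|u\|_p^2.$$

**Lemma 8.** Accuracy holds after step 2.

*Proof.* The slacks of all nodes lie in $[\eta/2,M]$. So $\Phi$ varies over the nodes by at most $d\ln(2M/\eta)\le M'R$, for a constant $M'\ge d$. Put $\theta=1/(500M'R)$, fix $y\in P$, and define
$$\Psi(p)=-\ln s(p,y)+\theta\,\Phi(p).$$
This function is 2-Lipschitz for $D$. Let $z$ maximize it among the remaining nodes.

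Suppose remaining nodes $z^\pm$ support $z$, and let $o$ be their midpoint. Then $D(o,z)\le10C\delta$ and
$$\|z^+-o\|_z\ge\frac r{2C}-5C\delta\ge\frac r{4C}.$$
The segment from $z^-$ to $z^+$ lies in $B_z(\rho)$, where all local norms are within a factor 2 of $\|\cdot\|_z$. Since $-\ln s(\cdot,y)$ is convex, Lemma 7 yields
$$\Psi(z^+)+\Psi(z^-)\ \ge\ 2\Psi(o)+\theta\kappa\Big(\frac r{8C}\Big)^2\ \ge\ 2\Psi(z)+\theta\kappa\Big(\frac r{8C}\Big)^2-40C\delta.$$
Here $\theta=\Theta(1/R)$ and $\delta\le\delta_0/R$. For small $\delta_0$, the right side exceeds $2\Psi(z)$, contradicting maximality.

So $z$ is anchored. Input points have slack at least $\eta$, which gives $s(z,y)\ge e^{-2\rho}\eta$. For any remaining node $z'$, the inequality $\Psi(z')\le\Psi(z)$ now implies
$$s(z',y)\ge e^{-1/500}s(z,y)\ge0.99\eta.$$
This holds for every $y\in P$, so $h(z')\le1+\eta/100$. ∎

*Proof of Theorem 2.* For level 0, take a fine grid of spacing $\Theta(\delta)$ and insert its points that lie in $Q$. Each of the $R^{O(d)}$ grid points in $[-c,c]^d$ is tested by one linear program, in $O(m)$ operations. Accuracy is immediate. For $q\in Q$ and $0<t<1$, the set $Q$ contains the cube of radius $t/c$ about $(1-t)q$. Taking $t$ to be a small multiple of $\delta$ gives coverage.

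Run Algorithm 2 for $j=1,\dots,R$. Lemmas 5, 6 and 8 maintain both conditions. Deleted nodes have no children yet, so the structure remains an atlas. By coverage and (3), acceptance by level $R$ is the required test.

It remains to bound the work. Even before pruning, the nodes of level $j$ are more than $\delta/(8C)$ apart and lie in $Q_j$, which is a union of $F$ simplices. By Lemma 2, there are $FR^{O(d)}$ of them. Step 1 makes $O(1)$ insertions per node of the previous level, and each norm test takes two searches.

For step 2, one search per input point finds all anchored nodes. If $z'\in B_z(\rho)$, then (1) gives $z\in B_{z'}(1/(16C))$. So one search from $z$ finds all its possible supporters, and there are $R^{O(d)}$ of them. List all supporting pairs. With a count of surviving pairs at each node and a queue of deletions, pruning takes time linear in the length of this list. Summing over the levels proves the theorem. ∎

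To turn this test into an exact solver, we use the following result.

**Fact** (Grötschel, Lovász and Schrijver, 1988, Sections 4.3 and 6.3–6.5). Suppose a polytope $\Pi$ has $\ell$-bit vertices and lies between two known balls of constant radius about the origin. An optimal vertex for an $\ell$-bit objective can be found in $\mathrm{poly}(\ell)$ time with $\mathrm{poly}(\ell)$ calls to a test that accepts $\Pi$ and rejects all points outside $(1+2^{-R})\Pi$, for a suitable $R=\mathrm{poly}(\ell)$.

**Corollary 2.** After $\tilde O(m+F)$ preprocessing time, both $Q$ and $P$ have solvers running in $\tilde O(1)$ time.

*Proof.* Apply the Fact to $Q$, using Theorem 2. We have $y\in P$ exactly when $\max_{q\in Q}\langle q,y\rangle\le1$. So the solver for $Q$ decides membership in $P$, and the Fact applies again. All bit lengths, and the required $R$, are polynomial in $L$. ∎

### 4.1 Instantiations

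**Linear programming.** Corollaries 1 and 2 give the first part of the next statement. For the second, start Algorithm 1 with the linear-time solver. For each step of that solver, run one step of the preprocessing in Corollary 2, and switch solvers if it finishes.

**Corollary 3.** A polytope given by $m$ inequalities or $m$ points can be preprocessed in $\tilde O(m+F)$ time into a structure of size $\tilde O(F)$ that solves each $L$-bit objective in $O(L)$ time. Without separate preprocessing, any sequence of $T$ objectives can be solved with no mistakes in total time
$$O(TL)+\tilde O\big(\min\{Km,\ m+F\}\big).$$

**Convex hulls.** The fast solver makes each step of gift wrapping take $\tilde O(1)$ time. Appendix B gives the details, including for degenerate inputs.

**Theorem 3.** In every fixed dimension, the face lattice of the convex hull of $m$ points with $L$-bit integer coordinates can be computed deterministically in $(m+F)L^{O(d)}$ time. If the hull is simplicial with $f$ facets, the time is $(m+f)L^{O(d)}$. The bound $(m+F)L^{O(d)}$ also holds for a full-dimensional polytope given by $m$ inequalities.

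**Nearest neighbors.** Let $b_1,\dots,b_m\in\mathbb Z^d$ be distinct sites that affinely span $\mathbb R^d$, with a Delaunay triangulation of $f$ simplices. Then $m=O(f)$. In $\mathbb R^{d+1}$, take the convex hull of the points $(b_k,\|b_k\|_2^2)$ and $(b_k,H)$, where $H=1+\max_k\|b_k\|_2^2$.

This polytope is a union of truncated prisms over the Delaunay simplices. It therefore has a triangulation of size $O(f)$, and $O(f)$ flags. Maximizing the objective $(2q,-1)$ over it finds a site nearest to $q$. Corollary 3 gives the following.

**Corollary 4.** In every fixed dimension, exact Euclidean nearest-neighbor queries on $L$-bit points take $O(L)$ time, with $\tilde O(f)$ space and preprocessing time. For polynomially bounded coordinates, this is $O(\log m)$ query time and $f\,\mathrm{polylog}\,m$ space.

## 5 Multiple solutions and approximations

Alabi et al. point out that when solutions are not unique, choosing the best pruning can encode set cover. Theorem 1 needs no uniqueness assumption. Its parameter $K$ is a minimum over all covers, and the algorithm never has to find one. The same holds when the benchmark is only approximately correct. Relative errors below refer to the normalized coordinates of Section 2.

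**Proposition 1.** Let $0<\varepsilon\le1/16$. Suppose there are $K_\varepsilon$ sets of $d$ constraints such that, for each $x_i$, the program restricted to one of the sets has value at most $h(x_i)/(1-\varepsilon)$. Run Algorithm 1 with $4\varepsilon\le\eta_R<8\varepsilon$. It always returns a feasible vertex of value at least $(1-\varepsilon)h(x_i)$, visits $O(\log(1/\varepsilon))$ nodes per round, and makes $K_\varepsilon\log^{O(d)}(1/\varepsilon)$ solver calls in total.

*Proof.* The value guarantee follows from (2). By duality, for some $t_i\in[1-\varepsilon,1]$, the point $t_i\hat x_i$ lies in one of $K_\varepsilon$ simplices contained in $Q$. Since $\|\hat x_i\|_{j,\hat x_i}\le1/\eta_j$ (Appendix A), we have $D_j(\hat x_i,t_i\hat x_i)\le1/2$ at every level.

Partition these simplices by Lemma 2 with $\beta=\delta$, and choose one point in each part. Every node is within distance 1 of a chosen point. Lemma 1(d) then bounds the number of nodes by $K_\varepsilon R^{O(d)}$. The rest is as in Theorem 1. ∎

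## 6 Conclusion

In fixed dimension, repeated linear programs can be answered exactly at the cost of a short search. Up to a polynomial in the bit length, the number of solver calls is bounded by the number of bases that the sequence needs. The whole polytope can be learned, and its faces listed, in time nearly linear in its size. The main remaining questions are whether the dependence on bit length can be removed, and how far the factor $L^{O(d)}$ can be reduced.

## A Proofs from Section 3

*Proof of Lemma 1.* Part (a) restates the inequalities $|\langle u,y\rangle|\le s_j(p,y)$.

For (b), observe that
$$\|q-p\|_{j,p}=\max_y\left|\frac{s_j(q,y)}{s_j(p,y)}-1\right|.$$
Now use $|\ln(1+t)|\le2|t|$ for $|t|\le1/2$, and $|e^t-1|\le2|t|$ for $|t|\le1$. The last assertion holds because all slacks agree up to a factor $e^{D_j(p,q)}$.

For (c), we have $s_j=s_{j+1}+\eta_{j+1}$. Adding the same positive number to two slacks moves their ratio toward 1. On $Q_{j+1}$, we also have $s_{j+1}\le s_j\le3s_{j+1}$. This compares the norms. It also bounds the derivative of $\ln s_{j+1}$ with respect to $\ln s_j$ by 3, which compares the metrics.

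For (d), use the local norm at the center of the ball. By (b), the points lie within $2t$ of the center and are at least $\beta/6$ apart. Comparing volumes gives the bound. ∎

*Proof of Lemma 3(a).* Suppose $p\in B_z(t)$ with $z\in Z_j$. By (1), $D_j(p,z)\le1/(8C)$. By Lemma 1(c) and the triangle inequality, the ancestor $z'$ of $z$ at any level $i\le j$ satisfies
$$D_i(p,z')\le\frac1{8C}+64C\delta R\le\frac1{4C}.$$
Hence $p\in B_{z'}(1/2)$.

It therefore suffices to scan $Z_0$ and descend only from nodes $z'$ with $p\in B_{z'}(1/2)$. The set $Z_0$ has $R^{O(d)}$ nodes, since they are $\Omega(\delta)$ apart in a bounded region. At each level, the nodes from which we descend are within distance 1 of $p$, so Lemma 1(d) bounds their number by $R^{O(d)}$. By Lemma 1(c), the children of one node are within $384C\delta$ of each other at their own level. Each node thus has $O(1)$ children. ∎

*Proof of Lemma 3(b).* Search for $z\in Z_j$ with $p\in B_z(\delta/4)$, and return it if it exists. Otherwise add $p$. In both cases, (1) gives the required distance and separation.

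It remains to compute a frame when $j\ge1$. Write $N=\|\cdot\|_{j,p}$, let $E$ be the parent's frame, and put $C'=16C$. By Lemma 1(b,c),
$$\|v\|/C'\le N(Ev)\le C'\|v\|.$$
Apply the norm test to the $O(1)$ vectors $Ev$ with $v\in(8C')^{-1}\mathbb Z^d$ and $\|v\|\le C'$. Every $u$ with $N(u)\le1/4$ is within $N$-distance $1/8$ of an accepted vector. Doubling the remainder and repeating shows that
$$u=\sum_{k\ge0}2^{-k}w_k$$
for accepted vectors $w_k$. In particular, the accepted vectors span $\mathbb R^d$.

Let the columns of $U$ be $d$ accepted vectors with the largest absolute determinant. By Cramer's rule, $\|U^{-1}w\|\le1$ for every accepted $w$. The series then gives $\|U^{-1}u\|\le8N(u)$ for all $u$. Also $N(Uv)\le d\|v\|$, because accepted vectors have norm at most 1.

So $U/d'$ is a frame, where $d'$ is the power of two in $[d,2d)$. The constant $C$ does not deteriorate from level to level. The new frame equals $E$ times a dyadic matrix with $O(1)$-bit entries, so it gains only $O(1)$ bits. ∎

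*Proof of Lemma 4.* Omit the subscript $j$. If $h(q)=1$, then $\|q\|_q\le1/\eta$. Indeed, $|t|/(1+\eta-t)\le1/\eta$ whenever $t\le1$ and $\eta\le1$.

(a) Since $s(z,y_z)=\eta$, we have $\langle\hat x,y_z\rangle\ge1-2\delta\eta>0$. Thus $x/\langle x,y_z\rangle=(1+t)\hat x$ with $0\le t\le4\delta\eta$. By Lemma 1(b),
$$\|(1+t)\hat x-z\|_z\le2\delta+te^\delta/\eta\le8\delta.$$

(b) Put $\nu=\|p-q\|_z$. The slacks at $p$ and $q$ are between $0.9$ and $1.1$ times those at $z$. So their margins lie in $[0.9\eta,1.1\eta]$, and $h(p),h(q)\ge0.9$. If $y$ attains either margin, then $s(z,y)\le2\eta$, so the two slacks at $y$ differ by at most $2\eta\nu$. It follows that $|h(p)-h(q)|\le2\eta\nu$. Also $\|q\|_z\le1.1/\eta$. Finally,
$$\hat p-\hat q=\frac{p-q}{h(p)}+\frac{h(q)-h(p)}{h(p)h(q)}\,q,$$
whose norm at $z$ is at most $\nu/0.9+2.2\nu/0.81\le4\nu$. ∎

## B Proofs from Section 4

*Proof of Lemma 7.* We use the universal barrier of $(1+\eta)Q$. For $p\in\Omega$, let
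$$g_p(\xi)=(1+\eta)\max_{q\in Q}\langle\xi,q\rangle-\langle\xi,p\rangle,\qquad \Phi(p)=\ln\int_{\mathbb R^d}e^{-g_p(\xi)}\,d\xi.$$
The function $g_p$ is convex, positively homogeneous, and positive away from the origin. For $y\in P$ we have $g_p(y)\le s(p,y)$, with equality on the boundary of $P$. Thus $g_p$ and $g_q$ agree everywhere up to a factor $e^{D(p,q)}$. Rescaling $\xi$ gives the Lipschitz bound.

The quantity $u^\top\nabla^2\Phi(p)u$ is the variance of $\langle\xi,u\rangle$ under the density proportional to $e^{-g_p}$. We have
$$e^{-g_p(\xi)}=\int_0^\infty e^{-t}\,\mathbf 1[g_p(\xi)\le t]\,dt.$$
So we may write $\xi=t\zeta$, where $\zeta$ is uniform in $W=\{g_p\le1\}$ and $t$ is independent with density proportional to $t^de^{-t}$. Conditioning on $t$ and using $\mathbb E[t^2]\ge1$ shows that the variance is at least $\mathrm{Var}\langle\zeta,u\rangle$.

The convex body $W$ contains the origin and every point $y/s(p,y)$ with $y\in P$. Hence the range of $\langle\cdot,u\rangle$ on $W$ has length $\omega\ge\|u\|_p$. Shrink $W$ by a factor of four toward a maximizer, and separately toward a minimizer. Each copy has probability $4^{-d}$, and values on the two copies differ by at least $\omega/2$. The variance is half the expected squared difference of two independent samples, so it is at least $16^{-d}\omega^2/4$. We take $\kappa=16^{-d}/4$. ∎

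*Proof of Theorem 3.* By polarity, it suffices to list the flags of $Q$. Two flags are adjacent if they differ in exactly one face. It is standard that this graph is connected and that every flag has one neighbor for each dimension $0,\dots,d-1$. An initial flag takes $O(m)$ operations: find a facet by linear programming, keep the input points on it, and recurse. We show how to find each neighbor in $\tilde O(1)$ time.

Represent a flag $G_0\subset\dots\subset G_{d-1}$ by vertices $p_k\in G_k\setminus G_{k-1}$ for $0\le k\le d$, where $G_{-1}=\emptyset$ and $G_d=Q$. Let $\lambda_0,\dots,\lambda_d$ be barycentric coordinates with respect to these vertices. They are affine functions with $O(L)$-bit coefficients.

On $G_k$, the function $\lambda_k$ is nonnegative and vanishes exactly on $G_{k-1}$. So $G_k$ is the set of lexicographic minimizers of $(\lambda_d,\dots,\lambda_{k+1})$ over $Q$. Weighting these functions by suitable powers of $2^{O(L)}$ lets us optimize over $G_k$ with one call to the solver of Corollary 2.

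To replace $G_k$, let $\sigma$ be the minimum of $\lambda_k/\lambda_{k+1}$ over the vertices of $G_{k+1}$ outside $G_k$. The function $\lambda_k-t\lambda_{k+1}$ is nonnegative on $G_{k+1}$ exactly when $t\le\sigma$. All the ratios have $O(L)$ bits. Binary search with $O(L)$ solver calls therefore finds a $t$ above $\sigma$ and below every larger ratio. Minimizing for this $t$ returns a vertex $p$ attaining $\sigma$.

The function $\lambda_k-\sigma\lambda_{k+1}$ is nonnegative on $G_{k+1}$, vanishes on $G_{k-1}$ and at $p$, and equals 1 at $p_k$. Its zero set in $G_{k+1}$ is thus the other $k$-face between $G_{k-1}$ and $G_{k+1}$. Replacing $(p_k,p_{k+1})$ by $(p,p_k)$ represents the neighboring flag.

Identify each face by the reduced row echelon form of its affine hull, which has $O(L)$ bits, and store the visited flags in a trie. A graph search lists all flags, and hence the face lattice, in $\tilde O(F)$ time after preprocessing. For a simplicial hull, $F=d!\,f$. ∎
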